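# Sharp Stability Thresholds for Receding Horizon Control with Relaxed Dual Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bemporad and Filippi simplify explicit receding horizon control (RHC) laws by accepting Lagrange multipliers as low as $-\epsilon$. They give a bound on $\epsilon$ that guarantees stability, and they ask whether it reflects the method or only their Lyapunov function. We show that, in the worst case, it reflects the method. The constant in the bound cannot be increased, even with two states and horizon two. The bound allows a tolerance of order $T^{-1/2}$ for horizon $T$, and this order is also optimal. We construct one plant, with fixed weights and constraints, for which tolerance $10/\sqrt T$ can produce a nonzero closed-loop equilibrium for every sufficiently large $T$. Only symmetric input bounds are active in this example. Both failures occur for particular admissible choices of the points at which the algorithm solves its quadratic programs. For initial states of optimal cost at most $\Phi$, we show that the worst-case threshold has exact order $\min\{T,\Phi\}^{-1/2}$.

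**Key Words.** Receding horizon control, multiparametric quadratic programming, inexact optimization, stability, lower bounds.

## 1. Introduction

For a linear system with polyhedral constraints and quadratic cost, the RHC law is piecewise affine and can be computed offline (Ref. 2). Its number of cells may be very large. In Ref. 1, Bemporad and Filippi enlarge the cells by relaxing the Karush-Kuhn-Tucker (KKT) conditions while keeping primal feasibility. When only the signs of the multipliers are relaxed, they obtain an explicit tolerance that preserves stability. In their conclusions, they leave open whether this restriction is fundamental.

Stability under approximation has been studied widely. Sufficient conditions are known for orthogonal partitions (Ref. 3), polytopic approximations (Ref. 4), neural networks (Ref. 5), and inexact online solvers (Refs. 6–7). The nonrobustness examples of Ref. 8 use nonlinear dynamics. We know of no example that matches the tolerance of Ref. 1.

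There is reason to suspect that this tolerance is conservative. It adds up the errors of all prediction steps, although only the first move is applied. Moreover, under uniform regularity assumptions, the influence of a perturbation decays exponentially along the horizon (Refs. 9–10). One might therefore expect each plant to have a safe tolerance that is independent of the horizon, at least when the only active constraints are actuator limits.

In this paper, we show that this is false, and we determine how far the result of Ref. 1 can be improved.

- A short refinement of the original argument replaces the horizon $T$ by $\min\{T,\Phi\}$, where $\Phi$ bounds the initial optimal cost (Section 3).
- The constant in the original bound is best possible (Section 4).
- For one fixed plant, every positive tolerance can destroy stability once the horizon is long enough. The order $\min\{T,\Phi\}^{-1/2}$ is exact for this plant (Section 5).

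The last statement is the main result. Its construction borrows the view of states as growing resources, and of multipliers as their prices, from optimal growth theory (Ref. 11).

## 2. Suboptimal Receding Horizon Control

We use the setting of Ref. 1, Section 5.2. The plant and its constraints are

$$x^+=\mathscr Ax+\mathscr Bu,\qquad D_1x+D_2u\le d, \tag{1}$$

with $(\mathscr A,\mathscr B)$ stabilizable and $d>0$. The weights $Q,R$ are positive definite. Let $P$ be the stabilizing solution of the Riccati equation and $\mathscr K$ the associated gain. The set $\{x:(D_1+D_2\mathscr K)x\le d\}$ is assumed bounded, and $\Omega$ is its largest subset invariant under $\mathscr A+\mathscr B\mathscr K$. We call these data a *design*. A design does not include the horizon.

Given $x_0=x$, the controller minimizes

$$J(x,U)=x_T'Px_T+\sum_{k=0}^{T-1}(x_k'Qx_k+u_k'Ru_k) \tag{2}$$

over $U=(u_0,\dots,u_{T-1})$, subject to (1) and $x_T\in\Omega$. Write the constraints as $AU\le\bar d+Fx$. Let $H$ be the Hessian of $J$ in $U$, let $X_f$ be the set of feasible states, and let $\phi^*$ be the value function.

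For an index set $N$ such that $A_N$ has full row rank, the equations

$$\nabla_UJ(x,U)+A_N'\lambda=0,\qquad A_NU=\bar d_N+F_Nx \tag{3}$$

define affine functions $U_N(x)$ and $\lambda_N(x)$. The approximate critical region is

$$\mathrm{CR}_\epsilon(N)=\{x: AU_N(x)\le \bar d+Fx,\ \lambda_N(x)\ge-\epsilon\mathbf 1\}.$$

The algorithm first generates the unconstrained region $\mathrm{CR}_\varnothing$. It orders the inequalities of this region and splits the rest of $X_f$ according to the first inequality violated. In each piece it chooses a point, which we call a *seed*, and finds the optimal active set $N$ there, discarding dependent rows. It assigns $U_N$ to the part of the piece lying in $\mathrm{CR}_{\epsilon(N)}(N)$, and it treats the remainder recursively.

A *run* is any choice of orderings and seeds. It produces a feasible law $\hat U(x)$, whose first move is applied to the plant. Let $\hat\phi(x)=J(x,\hat U(x))$, and let $\gamma$ be the largest number with $\{x:x'Qx\le\gamma\}\subseteq\mathrm{CR}_\varnothing$.

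**Theorem 2.1** (Ref. 1, Lemma 4.3, Theorem 5.2 and its proof). For every run and every $x$ in a cell with active set $N$, the successor $x^+$ belongs to $X_f$, and

$$\hat\phi(x)-\phi^*(x)\le\tfrac12\epsilon(N)^2\,\mathbf 1'A_NH^{-1}A_N'\mathbf 1, \tag{4}$$

$$\phi^*(x^+)-\phi^*(x)\le\hat\phi(x)-\phi^*(x)-x'Qx. \tag{5}$$

The origin is asymptotically stable with domain of attraction $X_f$ if, for every nonempty $N$ generated,

$$\epsilon(N)\le\bar\epsilon(N)\triangleq\sqrt{2\gamma/(\mathbf 1'A_NH^{-1}A_N'\mathbf 1)}. \tag{6}$$

This guarantee covers all runs, so a single failing run limits its improvement. We obtain such runs as follows.

**Lemma 2.1.** Let $x^\circ$ and $\bar x$ violate the same facet inequality of $\mathrm{CR}_\varnothing$. Let $U^\circ$ and $\bar U$ be feasible at $x^\circ$ and $\bar x$, respectively, with the same active set $N$, where $A_N$ has full row rank. Suppose that they satisfy (3) with multipliers $\lambda^\circ\ge0$ and $\bar\lambda>-\epsilon(N)\mathbf 1$. Then, for some run, $\hat U=U_N$ near $\bar x$. In particular, $\hat U(\bar x)=\bar U$.

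**Proof.** Put the given inequality first, so that both points lie in the first piece. Choose $x^\circ$ as its seed. By the KKT conditions, $U^\circ$ is optimal, so the algorithm obtains $N$. All inequalities that are not imposed as equalities in (3) hold strictly at $\bar x$. Hence $\bar x$ is interior to the resulting cell. □

## 3. An A Priori Bound on Sublevel Sets

**Theorem 3.1.** For every design there is $c>0$ with the following property. Let $T\ge1$ and $1\le\Phi\le\infty$. If all tolerances of a run are at most

$$\epsilon=c\,\min\{T,\Phi\}^{-1/2},$$

then the origin is asymptotically stable, and it attracts every $x\in X_f$ with $\phi^*(x)\le\Phi$.

**Proof.** The constants $\beta,C_1,C_2$ below depend only on the design. Since $d>0$ and $0\in\operatorname{int}\Omega$, all entries of $\bar d$ are at least some $\beta>0$. The vector $AU-Fx$ lists the quantities $D_1x_k+D_2u_k$ and fixed linear functions of $x_T$. Since $P,Q,R$ are positive definite,

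$$\|AU-Fx\|^2\le C_1J(x,U). \tag{7}$$

Taking $x=0$ gives $\|AH^{-1}A'\|\le C_1/2$. Taking $U=\hat U(x)$ gives $|N|\beta^2\le C_1\hat\phi(x)$. Also, $|N|\le T\dim u$. Thus (4) yields

$$\hat\phi(x)-\phi^*(x)\le C_2\epsilon^2\min\{T,\hat\phi(x)\}. \tag{8}$$

Choose $c$ with $C_2c^2\le\min\{1/2,\gamma/4\}$. Then (8) gives $\hat\phi\le2\phi^*$. A second use of (8) gives $\hat\phi-\phi^*\le\gamma/2$ wherever $\phi^*\le\Phi$.

In $\mathrm{CR}_\varnothing$ we have $\hat\phi=\phi^*$, and outside it we have $x'Qx>\gamma$. By (5), throughout the sublevel set,

$$\phi^*(x^+)-\phi^*(x)\le-\tfrac12x'Qx.$$

The sublevel set is therefore invariant. The assertion follows because $\phi^*(x)\ge x'Qx$ everywhere and $\phi^*(x)=x'Px$ near the origin. □

## 4. Sharpness of the Constant

**Theorem 4.1.** For every $\rho>1$ there is a design, with two states, two inputs, and mixed state-input constraints, that has the following property. For every $T\ge2$, some run with $\epsilon(N)=\rho\,\bar\epsilon(N)$ has a nonzero, locally asymptotically stable equilibrium.

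**Proof.** Write $x=(\xi,\zeta)$, and let $0<\nu<1/2$. Take $x^+=u$, $Q=\operatorname{diag}(1,\nu^{-2})$, $R=\nu Q$, and the constraints

$$\text{(a)}\ \ 3\xi^++\zeta\le3+\nu^3,\qquad \text{(b)}\ \ \nu(\xi+\zeta-\zeta^+)\le\nu,\qquad \|x\|_\infty\le10.$$

Then $\mathscr K=0$ and $P=Q$. The Hessian is block diagonal with blocks $\omega Q$, where $\omega=2(1+\nu)$. Furthermore,

$$\mathrm{CR}_\varnothing=\Omega=\{\zeta\le3+\nu^3,\ \xi+\zeta\le1,\ \|x\|_\infty\le10\},\qquad\gamma=1/(1+\nu^2).$$

Consider the predicted trajectories

$$\bar x=(1,\nu^3)\to(1,\nu^3)\to(0,\nu^3)\to0,$$

$$x^\circ=(-3,6+\nu^3)\to(-1,2+\nu^3)\to(0,\nu^3)\to0,$$

truncated or extended by zeros to length $T$. Both are feasible, and both initial states violate $\xi+\zeta\le1$. In both, the active set $N$ consists of (a) at step 0 and (b) at steps 0 and 1. These three rows are independent. Stationarity gives

$$\lambda_{b,1}=\omega,\qquad\lambda_{b,0}=\omega(1+\nu^{-3}\zeta_1),\qquad\lambda_{a,0}=-\omega(\xi_1+\nu)/3.$$

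All three multipliers are positive at $x^\circ$. At $\bar x$, the only negative one is $\lambda_{a,0}=-2(1+\nu)^2/3$. On the other hand,

$$\bar\epsilon(N)^2=\frac{2\gamma\omega}{(3+\nu)^2+\nu^4}.$$

As $\nu\to0$, both $\bar\epsilon(N)$ and $|\lambda_{a,0}|$ tend to $2/3$. Hence Lemma 2.1 applies for small $\nu$. Near $\bar x$, the two constraints active at step 0 determine the closed loop:

$$x^+-\bar x=\begin{bmatrix}0&-1/3\\1&1\end{bmatrix}(x-\bar x).$$

Both eigenvalues have modulus $1/\sqrt3$. □

## 5. Sharpness of the Dependence on the Horizon

**Theorem 5.1.** There is a design with 20 states, 10 inputs, and constraints

$$\|u\|_\infty\le1,\qquad\|x\|_\infty\le B,$$

and there is $\epsilon_0>0$, such that the following holds. If $0<\epsilon\le\epsilon_0$ and $T\ge100/\epsilon^2$, then some run with constant tolerance $\epsilon$ has an equilibrium $\bar x\ne0$ with $\phi^*(\bar x)=O(\epsilon^{-2})$. Neither the state bounds nor the terminal constraint is active in the prediction made at $\bar x$.

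The state bounds serve only to meet the boundedness assumption of Section 2. We define the plant, write down a predicted trajectory whose first step returns to its initial state, and verify the relaxed KKT conditions.

**5.1. The Plant.** Let

$$\chi=(e-1,v,a,b,f,g,m,w,r,z)\in\mathbb R^{10},\qquad y=2f+g.$$

Note that $e=1$ at the origin. Define the positive-definite form $\ell(\chi)=\chi'W\chi$ by

$$\ell=249(1-e)^2+(1-e+f+g)^2+v^2+a^2+b^2+m^2+2(w+r)^2+(y+2r)^2+r^2+z^2.$$

For a transition $\chi\to\chi^+$, put $s=(2e-e^+-v^+)/100$ and

$$\begin{aligned}
\sigma_1&=s,&\sigma_2&=s+v^+,\\
\sigma_3&=s+4b+4v^+-a^+-(f^+-g),&\sigma_4&=s+4a-31v^+-b^+-(g^+-f),\\
\sigma_5&=s+f^+-g,&\sigma_6&=s+g^+-f,\\
\sigma_7&=s+m^+-m+f+g,&\sigma_8&=s+w^++y^+,\\
\sigma_9&=s+r^+-z,&\sigma_{10}&=s+z^+-r.
\end{aligned}$$

Each $\sigma_i$ equals $1/100$ when $\chi=\chi^+=0$. We may therefore define the input by

$$u=\mathbf 1-100\sigma=G_1\chi+G_2\chi^+.$$

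The matrix $G_2$ is invertible, because $\sigma$ and $\chi$ determine in turn $v^+,e^+,f^+,g^+$ and then the other components of $\chi^+$. The bound $\|u\|_\infty\le1$ reads $0\le\sigma_i\le1/50$.

The state is $x=(\chi,\xi)\in\mathbb R^{20}$, and the dynamics are

$$\chi^+=G_2^{-1}(u-G_1\chi),\qquad\xi^+=G_1\chi-G_2\chi^+.$$

Fix $\nu>0$ so small that $Q_0=W-2\nu(G_1'G_1+G_2'G_2)$ is positive definite. Set

$$Q=\operatorname{diag}(Q_0,\nu I),\qquad R=\nu I,\qquad B=31(1+\|G_1\|_\infty+\|G_2\|_\infty).$$

**Lemma 5.1.** These data form a design, with

$$J(x,U)=x'Px+\sum_{k=1}^T\ell(\chi_k),\qquad \mathrm{CR}_\varnothing=\Omega=\{\|G_1\chi\|_\infty\le1,\ \|x\|_\infty\le B\}.$$

**Proof.** Let $P=\operatorname{diag}(Q_0+2\nu G_1'G_1,\nu I)$. The identity

$$\|u\|^2+\|\xi^+\|^2=2\|G_1\chi\|^2+2\|G_2\chi^+\|^2$$

gives

$$x'Qx+u'Ru+(x^+)'Px^+=x'Px+\ell(\chi^+). \tag{9}$$

The right side is minimized by $\chi^+=0$, that is, by $u=G_1\chi$. This feedback maps $(\chi,\xi)$ to $(0,G_1\chi)$ and then to zero. Thus $P$ is the stabilizing Riccati solution, and the formulas for $\Omega$ and $\mathrm{CR}_\varnothing$ follow. Summing (9) gives the formula for $J$. □

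The variables have the following roles.

- The variable $e$ is a timer that can at most double at each step. A positive slack $s$ slows it down.
- The resources $a,b$ grow fourfold and exchange places at each step.
- A resource can be poured into the corresponding register, $f$ or $g$. The registers also exchange places, and they cannot be emptied while $s=0$. Their contents drain the costly variable $m$.
- The move $v$ converts one resource into the other, at the price of delaying the timer.
- The variables $r,z$ distinguish the seed from the equilibrium.

The registers will hold an amount of order $h$ for about $h^{-2}$ steps. Keeping $\sigma_8=0$ at even steps needs negative multipliers of order $h$ only, but it penalizes one resource by a total of order one. The conversion then becomes worthwhile. Since the resources exchange places, the conversion restores the initial state.

**5.2. A Family of Predicted Trajectories.** For a large integer $n$, set

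$$h=3\cdot2^{-n},\quad\tau=4500/h^2=500\cdot4^n,\quad L=2\tau+n,\quad\eta=3\cdot2^{-L-1},\quad\theta=2^{-13}.$$

Assume $T\ge L+1$. Put

$$(\tau_1,h_1)=(\tau,h),\qquad(\tau_2,h_2)=(\tau-5,\theta h),$$

so that $8\eta\,4^{\tau_1-1}=h_1$ and $\eta\,4^{\tau_2-1}=h_2$. The trajectories depend on $r_0\in\{0,2h\}$ and on three parameters

$$(Y_1,Y_2,M)\in[700,800]\times[650,850]\times[29.9,30.1]. \tag{10}$$

All asymptotic estimates refer to $n\to\infty$ and are uniform on this box.

For $j=1,2$, define

$$\delta_j=\frac{Y_j}{2h\sum_{l=0}^{L-\tau_j}16^l},\qquad
(\alpha^j_k,p^j_k)=\begin{cases}(h_j4^{k-\tau_j},\,0),&1\le k<\tau_j,\\(-\delta_j4^{k-\tau_j},\,h_j+\delta_j),&\tau_j\le k\le L.\end{cases}$$

Here $j$ is a label, not an exponent. The number $\delta_j4^{L-\tau_j}$ is smaller than every power of $h$.

The initial vector $\chi_0$ is given by

$$e=v=b=\eta,\quad a=8\eta,\quad m=M,\quad r=r_0,\quad f=g=w=z=0.$$

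For $1\le k\le L$, let

$$e_k=2^{k-1}\eta,\qquad m_k=\max\Big\{0,\ M-\sum_{l=1}^{k-1}(p^1_l+p^2_l)\Big\}.$$

Let $v_1=\eta$, and let $v_k=0$ for $k\ge2$. The other components are as follows.

| | $(a_k,b_k)$ | $(f_k,g_k)$ | $(w_k,r_k,z_k)$ |
|---|---|---|---|
| $k$ odd | $(\alpha^1_k,\alpha^2_k)$ | $(p^1_k,p^2_k)$ | $(0,0,r_0)$ |
| $k$ even | $(\alpha^2_k,\alpha^1_k)$ | $(p^2_k,p^1_k)$ | $(-y_k,r_0,0)$ |

Finally, let $\chi_k=0$ for $k>L$, and take $\xi_0=G_1\chi_0-G_2\chi_1$. When $r_0=0$, we have $x_1=x_0$.

Note that $e_L=3/4$. The first index $k^*$ with $m_{k^*}=0$ satisfies $k^*=\tau+O(1/h)<L$.

Let $\sigma_{i,k}$ refer to the transition $\chi_{k-1}\to\chi_k$. Substitution shows that, for $k\le L$, all slacks vanish except possibly the following:

(S1) $\sigma_{2,1}=\eta$;

(S2) at $k=\tau_j$, the one of $\sigma_{5,k},\sigma_{6,k}$ that corresponds to $p^j$, which equals $h_j+\delta_j$;

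(S3) $\sigma_{7,k}$ for $k\ge k^*$;

(S4) $\sigma_{8,k}=y_k$ for odd $k$.

These slacks are nonnegative, are $O(h)$, and do not depend on $r_0$. At $k=L+1$ all slacks equal $1/200+O(h)$, and later they equal $1/100$. Since $\|\chi_k\|_\infty<31$ and $\chi_T=0$, the state and terminal constraints are inactive.

Thus the trajectories for $r_0=0$ and $r_0=2h$ are feasible and have the same active set $N$. This set consists of distinct upper bounds on inputs, so $A_N$ has full row rank.

**5.3. Lagrange Multipliers.** We use $\chi_1,\dots,\chi_T$ as decision variables, with Lagrangian

$$\sum_k\ell(\chi_k)-\sum_{i,k}\lambda_{i,k}\sigma_{i,k}.$$

The multiplier of the corresponding input bound is $\lambda_{i,k}/100$. All multipliers, and the auxiliary sequences below, are zero for $k>L$. We solve the stationarity equations for $1\le k\le L$.

The equations for $m_k$ and $w_k$ give

$$\lambda_{7,k}=\mu_k\triangleq2\sum_{l=k}^Lm_l,\qquad
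\lambda_{8,k}=\begin{cases}0,&k\text{ odd},\\4(r_0-y_k),&k\text{ even}.\end{cases} \tag{11}$$

Those for $r_k$ and $z_k$ give

$$\lambda_{9,k}=\lambda_{10,k+1}+4(w_k+y_k)+14r_k,\qquad\lambda_{10,k}=\lambda_{9,k+1}+2z_k. \tag{12}$$

For odd $k$, write $(\lambda_{3,k},\lambda_{4,k})=(\Pi^1_k,\Pi^2_k)$ and $(\lambda_{5,k},\lambda_{6,k})=(\kappa^1_k,\kappa^2_k)$. For even $k$, exchange the labels. The equations for $a_k,b_k$ are $\Pi^j_k=4\Pi^j_{k+1}-2\alpha^j_k$, so

$$\Pi^j_k=-2\sum_{l=k}^L4^{l-k}\alpha^j_l. \tag{13}$$

The equations for $f_k,g_k$ give

$$\kappa^j_k=\Pi^j_k-\pi^j_k,\qquad\pi^j_k\triangleq\sum_{l=k}^L(\mu_{l+1}-c^j_l). \tag{14}$$

Here $c^j_k$ is $\partial_f\ell-2\lambda_{8,k}$ or $\partial_g\ell-\lambda_{8,k}$, according to the position of $p^j_k$. Explicitly,

$$(c^1_k,c^2_k)=2(1-e_k+p^1_k+p^2_k)(1,1)+\begin{cases}(4y_k,2y_k),&k\text{ odd},\\(6y_k,12y_k),&k\text{ even}.\end{cases} \tag{15}$$

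The terms in $r_0$ have canceled.

Finally, write $E_k=\sum_i\lambda_{i,k}/100$. The equations for $e_k$ and $v_k$ are

$$E_k=2E_{k+1}+500(1-e_k)+2(p^1_k+p^2_k), \tag{16}$$

$$\lambda_{2,k}=2v_k+E_k-4\lambda_{3,k}+31\lambda_{4,k}. \tag{17}$$

We define $E_k$ by (16) and then set

$$\lambda_{1,k}=100E_k-\sum_{i=2}^{10}\lambda_{i,k}. \tag{18}$$

With these definitions, all stationarity equations hold. The quantities $\Pi^j_k,\pi^j_k,\mu_k,E_k,\lambda_{2,k}$ do not depend on $r_0$.

**Lemma 5.2.** For large $n$, the following hold throughout (10).

(i) $0\le\Pi^j_k\le4^{\tau_j-k}Y_j/h$, with equality on the right at $k=\tau_j$. For $k<\tau_j$, we have $\Pi^j_k=4^{\tau_j-k}(Y_j/h-O(h))$.

(ii) $E_k\ge125(L+1-k)$ and $e_kE_k>93$. For $k\le3$, we have $e_kE_k=375+o(1)$.

(iii) $1/2\le c^j_k\le3$. Moreover, $893<h\mu_k<907$ for $\tau-5\le k\le\tau+1$.

(iv) $h^2\pi^1_{\tau_1}=M^3/[3(1+\theta)^2]-9000+o(1)$.

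(v) $h\,|\pi^2_{\tau_2}-\pi^1_{\tau_1}|<40$.

**Proof.** (i) The choice of $\delta_j$ gives $\Pi^j_{\tau_j}=Y_j/h$. For $k\ge\tau_j$, we have $\Pi^j_k\ge4\Pi^j_{k+1}\ge0$. For $k<\tau_j$, (13) gives

$$\Pi^j_k=4^{\tau_j-k}\Big(Y_j/h-2h_j\sum_{l=k}^{\tau_j-1}16^{l-\tau_j}\Big).$$

(ii) By (16), $E_k\ge2^{L-k}E_L\ge125\cdot2^{L-k}$, which gives both inequalities. Also,

$$e_kE_k=500\sum_{l=k}^Le_l(1-e_l)+O(h).$$

For fixed $k$, the sum tends to $3/2-3/4=3/4$.

(iii) The bounds on $c^j_k$ follow from (15). From step $\tau$ on, $m_k$ falls to zero from $M+O(h)$ in steps of size $p=p^1_\tau+p^2_\tau=(1+\theta+o(1))h$. Summing this arithmetic progression gives

$$h\mu_k=M^2/(1+\theta)+o(1),\qquad\tau-5\le k\le\tau+1. \tag{19}$$

(iv) We have

$$\sum_{l=\tau}^L\mu_{l+1}=2\sum_{l\ge1}l\max\{0,m_\tau-lp\}=\frac{M^3+o(1)}{3p^2},$$

whereas $\sum_{l=\tau}^Lc^1_l=(2+o(1))(L-\tau)=(9000+o(1))h^{-2}$.

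(v) For $l\ge\tau$, the sum of $c^2_l-c^1_l$ over two consecutive steps is

$$6(p^1_\tau+2p^2_\tau)-2(2p^1_\tau+p^2_\tau)=2p^1_\tau+10p^2_\tau.$$

The sum defining $\pi^2_{\tau_2}$ also has five additional terms. By (19),

$$h(\pi^2_{\tau_2}-\pi^1_{\tau_1})=\frac{5M^2}{1+\theta}-4500(1+5\theta)+o(1).$$

The main term lies between $-34$ and $27$. □

**5.4. Complementarity.** The multipliers of (S3) and (S4) vanish by (11). We choose the three parameters so that those of (S1) and (S2) vanish too.

**Lemma 5.3.** For large $n$, there is a point in (10) at which

$$\lambda_{2,1}=0,\qquad\kappa^1_{\tau_1}=\kappa^2_{\tau_2}=0.$$

**Proof.** We use the Poincaré-Miranda theorem (Ref. 12): a continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if, for each $i$, its $i$th component is positive on one face normal to the $i$th axis and negative on the other. Consider

$$\Psi_1=\eta\lambda_{2,1},\qquad\Psi_2=h(\pi^2_{\tau_2}-\pi^1_{\tau_1})-(Y_2-Y_1),\qquad\Psi_3=h^2\pi^1_{\tau_1}-hY_1.$$

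These functions are continuous in $(Y_1,Y_2,M)$. By (17) and Lemma 5.2(i)–(ii),

$$\Psi_1=375-Y_1/2+31\theta Y_2+o(1).$$

This is positive at $Y_1=700$ and negative at $Y_1=800$. By Lemma 5.2(v), $\Psi_2$ is positive at $Y_2=650$ and negative at $Y_2=850$. By Lemma 5.2(iv), $\Psi_3$ is negative at $M=29.9$ and positive at $M=30.1$.

At a common zero, $\lambda_{2,1}=0$ and $\pi^j_{\tau_j}=Y_j/h=\Pi^j_{\tau_j}$ for $j=1,2$. □

We fix this point, which serves for both values of $r_0$.

**5.5. Dual Feasibility.**

**Lemma 5.4.** For large $n$, we have $\lambda_{i,k}\ge0$ for all $i\ne8$. Moreover, $\lambda_{8,k}\ge0$ if $r_0=2h$, and $\lambda_{8,k}>-5h$ if $r_0=0$.

**Proof.** For even $k$, we have $0\le y_k\le(1+2\theta+o(1))h$. The claims on $\lambda_{8,k}$ follow from (11). The cases $i=7,9,10$ follow from (11)–(12), and the cases $i=3,4$ from Lemma 5.2(i).

*Cases $i=5,6$.* We must show that $\pi^j_k\le\Pi^j_k$. Equality holds at $k=\tau_j$. For $k=\tau_j-l$ with $l\ge1$, each of $\mu_{k+1},\dots,\mu_{\tau_j}$ is at most $\mu_{\tau_j}+2Ml$. Hence

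$$h\pi^j_k\le Y_j+907l+61hl^2<4^l(Y_j-O(h^2))=h\Pi^j_k.$$

For small $h$, the strict inequality holds for all $l\ge1$, since $Y_j\ge650$.

For $k>\tau_j$, we show that $\pi^j_k\le0$. First,

$$h\pi^j_{\tau_j+1}\le850-893+3h<0.$$

The sequence $\mu_k$ is nonincreasing. If $\mu_k\ge3$, the terms of (14) with $\tau_j<l<k$ are therefore nonnegative, and $\pi^j_k\le\pi^j_{\tau_j+1}<0$. If $\mu_k<3$ and $k<k^*$, then

$$\pi^j_k\le3(k^*-\tau_j)-(L-k^*)/2<0,$$

because the first term is $O(h^{-1})$ and the second has order $h^{-2}$. If $k\ge k^*$, all terms of $\pi^j_k$ are negative.

*Case $i=2$.* Since $e_k4^{\tau-k}=2^{1-k}h/8$, Lemma 5.2(i) gives $e_k\Pi^j_k\le100\cdot2^{1-k}$. By Lemma 5.2(ii),

$$\Pi^j_1\le E_1,\qquad\Pi^j_k\le E_k/4\quad(k\ge2).$$

Thus (17) gives $0\le\lambda_{2,k}\le9E_k$ for $k\ge2$. Also, $\lambda_{2,1}=0$.

*Case $i=1$.* We have just bounded $\lambda_{2,k}$ by $9E_k$, and $\lambda_{3,k},\lambda_{4,k}$ by $E_k$. By (14),

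$$\kappa^j_k\le E_k+3(L+1-k)\le2E_k.$$

By (11)–(12), each of $\lambda_{7,k},\dots,\lambda_{10,k}$ is at most $61(L+1-k)\le E_k$. Hence (18) gives $\lambda_{1,k}\ge81E_k>0$. □

**Proof of Theorem 5.1.** Given a small $\epsilon$, choose $n$ with $10\epsilon<h\le20\epsilon$. Then

$$L+1=9000/h^2+n+1\le100/\epsilon^2\le T.$$

Let $\bar x$ and $x^\circ$ be the initial states of Section 5.2 with $r_0=0$ and $r_0=2h$, respectively. Their predicted trajectories have the same active set. By Lemmas 5.3–5.4, both satisfy (3). The multipliers of the input bounds are nonnegative at $x^\circ$, and they exceed $-h/20\ge-\epsilon$ at $\bar x$.

By Lemma 5.1, one inequality of $\mathrm{CR}_\varnothing$ is

$$m\le f+g+(2e-1)/100.$$

It defines a facet, since the state whose only nonzero component is $m=1$ violates no other inequality. Both $\bar x$ and $x^\circ$ violate it. Lemma 2.1 therefore provides a run that uses the constructed prediction at $\bar x$.

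That prediction has $x_1=x_0$, so $\bar x\ne0$ is a closed-loop equilibrium. Its cost is $O(L)$, which gives $\phi^*(\bar x)=O(\epsilon^{-2})$. □

Let $\epsilon^*(T,\Phi)$ be the supremum of those $\epsilon$ for which every run with tolerances at most $\epsilon$ steers all of $\{x\in X_f:\phi^*(x)\le\Phi\}$ to the origin.

**Corollary 5.1.** For the design of Section 5.1,

$$\epsilon^*(T,\Phi)=\Theta\big(\min\{T,\Phi\}^{-1/2}\big)\qquad\text{as }\min\{T,\Phi\}\to\infty.$$

Moreover, $\epsilon^*(T,\infty)\le10/\sqrt T$ for all large $T$.

**Proof.** The lower bound is Theorem 3.1. For the upper bounds, apply Theorem 5.1 with $\epsilon=C\min\{T,\Phi\}^{-1/2}$, where $C$ is a large constant, and with $\epsilon=10/\sqrt T$. □

**Remark 5.1.** Since only input bounds are active at $\bar x$, the multipliers are components of $-\nabla_UJ$. The stalling input sequence is therefore exactly feasible, and its projected gradient has $\infty$-norm less than $\epsilon$. Any online solver that uses only this stopping test may accept it. For this plant, no fixed positive tolerance in such a test certifies stability on $X_f$ for all horizons.

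## 6. Conclusions

As a guarantee for all designs and all runs, the stability condition of Ref. 1 has the best possible constant and the best possible order in the horizon. The loss of a factor $\sqrt T$ occurs for a single plant with saturating inputs, so no other Lyapunov function can remove it. It can be avoided on sets of bounded optimal cost, where the sharp order is $\min\{T,\Phi\}^{-1/2}$.

The examples do not show that every run fails, and we do not claim that the equilibrium of Theorem 5.1 is attractive. We leave open whether a suitable rule for choosing seeds permits larger tolerances, and whether the loss in the horizon can occur with a single saturating input.
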